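# Sharp finite-order tests for uniform convexity in indefinite linear quadratic control of mean-field backward stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the uniform convexity assumption in indefinite linear quadratic (LQ) control of mean-field backward stochastic differential equations (BSDEs) can be weakened by imposing it only on controls of Wiener chaos order at most $N$. The coefficients are bounded and deterministic, and the Brownian motion is scalar. The restricted condition is characterized by $N+1$ classical Riccati equations. It implies the full condition when it holds with a margin of order $N^{-5/2}$, independently of the dimensions. In each fixed state dimension, a margin of order $N^{-4}$ suffices. For a scalar state and a uniformly positive control weight, $e^{-N/e+o(N)}$ suffices. Examples with horizon and coefficient bound 2 show that all three rates are optimal, the second in every dimension $n\ge2$.

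## 1. Introduction

LQ control of BSDEs with definite weights was solved by Lim and Zhou [1], and its mean-field version by Li, Sun and Xiong [2]. For indefinite weights, the usual hypothesis is uniform convexity of the cost. Sun, Li and Yong [3] related it to the Riccati equation of a forward system. Sun, Wu and Xiong [4] and Sun, Wen and Xiong [5] used it to solve backward problems.

Wang and Zhang [6] study mean-field BSDEs under this hypothesis, their Assumption A3, and stress that it is hard to verify. They split each process into its mean and a remainder, and obtain a test consisting of two Riccati equations. The equation for the mean is *classical*: once the other equation is solved, the matrix to be inverted is known, and the equation reduces to a linear Hamiltonian system. In the other equation, the inverted matrix contains the unknown.

The mean is the first term of the Wiener chaos expansion, so the splitting can be continued. Doing so replaces the non-classical equation by a chain of classical ones, and $N+1$ of them decide A3 on the controls of chaos order at most $N$. We ask what such a finite test can certify about all controls.

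Chaos expansions have been used to simulate BSDEs [7] and to solve discrete-time LQ problems [8]. Signature truncations of LQ problems are studied in [9], and iterations of classical algebraic Riccati equations in [10]. These works approximate the solution of a given problem. Our question requires bounds that stay uniform as convexity is lost, and we know of no earlier bounds of this kind for chaos truncation.

Let $\delta_N(n)$ be the least number such that a convexity margin above $\delta_N(n)$ at order $N$ forces A3 in state dimension $n$. Take horizon 2, coefficients of operator norm at most 2, and control weight at least $\frac12I$. We prove the following.

(i) Over all dimensions, $\sup_n\delta_N(n)\asymp N^{-5/2}$.

(ii) For every fixed $n\ge2$, $\delta_N(n)\asymp N^{-4}$.

(iii) For a scalar state, $\log\delta_N(1)\sim-N/e$.

Thus no finite order suffices without a margin. The worst-case number of equations needed to certify a small margin $\varepsilon$ by this test jumps from $(e+o(1))\log(1/\varepsilon)$ to order $\varepsilon^{-1/4}$ between dimensions one and two.

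Section 2 formulates the problem and states the results. Section 3 derives the chain of Riccati equations. Section 4 proves the upper bounds, Section 5 constructs the matching examples, and Section 6 concludes.

## 2. Problem formulation and preliminaries

Let $W$ be a scalar Brownian motion on $[0,T]$ with its augmented natural filtration. Put $\|\phi\|^2=\mathbb E\int|\phi|^2dt$, and let $\mathcal U$ be the space of progressively measurable $\mathbb R^m$-valued processes of finite norm.

Uniform convexity does not involve the terminal value or the nonhomogeneous terms, so we set them to zero. Write $w=(Z,u)$ and $\theta=(Y,w)$ as columns. Put $\mathcal B=(C,B)$ and $D=(I,0)$, so that $Z=Dw$. The $\mathbb R^n$-valued state and the cost are
$$dY=\big(AY+\widehat A\,\mathbb EY+\mathcal Bw+\widehat{\mathcal B}\,\mathbb Ew\big)dt+Z\,dW,\qquad Y(T)=0,\tag{2.1}$$
$$J(u)=\langle\widetilde GY(0),Y(0)\rangle+\mathbb E\int_0^T\big(\langle M\theta,\theta\rangle+\langle\widehat M\,\mathbb E\theta,\mathbb E\theta\rangle\big)dt.\tag{2.2}$$
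Here $\widetilde G,M,\widehat M$ are symmetric, and
$$M=\begin{pmatrix}Q&S\\S^\top&R\end{pmatrix},\qquad S=(S_1,S_2),\qquad R=\begin{pmatrix}R_{11}&R_{12}\\R_{12}^\top&R_{22}\end{pmatrix}.$$
A tilde denotes the sum of a coefficient and its hatted version. In the notation of [6], $J(u)=2J_0(0;u)$. We write $J(u,u')$ for the associated symmetric bilinear form.

**Assumption H1.** The coefficients are deterministic and measurable. The matrices $A,B,C,Q,S_i,R_{ij}$, their tilded versions, and $\widetilde G$ have operator norm at most $K$.

**Assumption H2.** $R_{22}\ge K^{-1}I$.

H1 is in force throughout. The letter $\kappa$ denotes positive constants depending only on $K$ and $T$. We use the standard estimate (see [2])
$$\sup_t\mathbb E|Y(t)|^2+\|Z\|^2\le\kappa\big(\|u\|^2+\|b\|^2+\mathbb E|Y(T)|^2\big),\tag{2.3}$$
valid for any square integrable terminal value and additional drift $b$. In particular, $|J(u)|\le\kappa\|u\|^2$.

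For a process $\phi$, let $\phi_k(t)$ be the projection of $\phi(t)$ on the $k$th Wiener chaos. Let $\phi_{<k}$ and $\phi_{\ge k}$ be the corresponding partial sums. Define
$$\mathcal U_N=\{u\in\mathcal U:u_{\ge N+1}=0\},\qquad \alpha_N=\inf_{0\ne u\in\mathcal U_N}\frac{J(u)}{\|u\|^2},\qquad\alpha=\inf_{0\ne u\in\mathcal U}\frac{J(u)}{\|u\|^2}.$$
We also write $\mathcal U_\infty=\mathcal U$ and $\alpha_\infty=\alpha$. Assumption A3 of [6] says that $\alpha>0$.

**Theorem 2.1.** *Under H1, for every $N\ge1$,*
$$0\le\alpha_N-\alpha\le\kappa\min\{N^{-5/2},\,n^4N^{-4}\}.$$
*If also $n=1$, H2 holds and $\alpha\le0$, then $\alpha_N-\alpha\le\exp(-N/e+\kappa\sqrt N)$.*

**Theorem 2.2.** *Let $K=T=2$. For every $N\ge1$ there are problems satisfying H1, with $R_{22}=I$ and no mean-field terms, for which $\alpha_N\ge0$ and, respectively,*

*(a) $n=2N+3$ and $\alpha\le-cN^{-5/2}$, with an absolute constant $c>0$;*

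*(b) $n=2$ and $\alpha\le-9(4N+12)^{-4}$;*

*(c) $n=1$ and $\alpha\le-\exp(-N/e+o(N))$ as $N\to\infty$.*

These theorems give (i)–(iii). Indeed, $\delta_N(n)$ is the supremum of $\alpha_N$ over problems of dimension $n$ satisfying H1, H2 and $\alpha\le0$, with $K=T=2$. Theorem 2.1 bounds it from above. For the lower bounds, add $\min\{1,|\alpha|\}I$ to $R_{22}$ in Theorem 2.2. To raise the dimension, append coordinates with zero coefficients.

We need the following result of [3, Section 4]; see also [4, Lemma 2.2].

**Lemma 2.3.** *Consider $dx=(Ax+\mathcal Bw)dt+\mathcal Dw\,dW$ with bounded deterministic coefficients and cost*
$$\lambda\mathbb E|x(T)|^2+\mathbb E\int\langle M(x,w),(x,w)\rangle dt.$$
*Suppose the cost from $x(0)=0$ is at least a positive multiple of $\|w\|^2$. Then*
$$\dot\Pi+\Pi A+A^\top\Pi+Q=(\Pi\mathcal B+S)(R+\mathcal D^\top\Pi\mathcal D)^{-1}(\Pi\mathcal B+S)^\top,\qquad\Pi(T)=\lambda I,$$
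*has a solution on $[0,T]$ with $R+\mathcal D^\top\Pi\mathcal D$ uniformly positive. The optimal cost from $(s,x)$ is $\langle\Pi(s)x,x\rangle$, and a deterministic linear feedback attains it.*

The next lemma is the penalization argument of [4] and [6, Theorem 3.1].

**Lemma 2.4.** *Suppose $J\ge\varepsilon\|\cdot\|^2$ on a subspace $\mathcal V\subset\mathcal U$, where $\varepsilon>0$. There are $\lambda,c'>0$, depending only on $\varepsilon,K,T$, with the following property. For every solution of the equation in (2.1) with $u\in\mathcal V$ and arbitrary terminal value, the expression (2.2) is at least*
$$c'\big(|Y(0)|^2+\|w\|^2\big)-\lambda\mathbb E|Y(T)|^2.$$
*The same constants work for shorter horizons.*

*Proof.* Split the solution into one with zero terminal value and one with zero control. With $a^2=\mathbb E|Y(T)|^2$, estimate (2.3) bounds the cost below by $\varepsilon\|u\|^2-\kappa a\|u\|-\kappa a^2$. It also gives $|Y(0)|^2+\|w\|^2\le\kappa(\|u\|^2+a^2)$. Young's inequality finishes the proof. ∎

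## 3. Controls of finite order and Riccati equations

### 3.1. Chaos coordinates

Projection of (2.1) on the $k$th chaos gives
$$dY_k=(AY_k+\mathcal Bw_k)dt+Z_{k-1}dW,\qquad Z_{-1}=0.\tag{3.1}$$
The running cost is $\sum_k\mathbb E\langle M\theta_k,\theta_k\rangle$. In both formulas the coefficients carry a tilde when $k=0$. If $u\in\mathcal U_N$, uniqueness for BSDEs gives $Y_{\ge N+1}=0$ and $Z_{\ge N}=0$.

For a tuple $\sigma=(s_1<\dots<s_k)$ in $(0,T)$, put $|\sigma|=k$ and $s_\sigma=s_k$, with $s_\emptyset=0$. Write
$$\phi_k(t)=\int_{s_1<\dots<s_k<t}\phi(\sigma,t)\,dW(s_1)\cdots dW(s_k).$$
This identifies $\phi$ isometrically with a square integrable function on the set $\mathbb T$ of nonempty tuples, with Lebesgue measure on the tuples of each length. The last entry of a tuple is the current time. Equation (3.1) becomes
$$\partial_tY(\sigma,t)=AY(\sigma,t)+\mathcal Bw(\sigma,t),\qquad Y(\sigma,T)=0,\qquad Y(\sigma,s_\sigma)=Z(\sigma).\tag{3.2}$$
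For $\sigma=\emptyset$ the coefficients are tilded and the last condition is absent.

For $s\in[0,T)$, let $\mathcal U^s$ consist of the controls on $[s,T]$ adapted to $W(\cdot)-W(s)$, and let $\mathcal U^s_N$ consist of those of order at most $N$. For $v\in\mathcal U^s$, solve (2.1) on $[s,T]$ *without mean-field terms*, and put
$$J^s(v)=\mathbb E\int_s^T\langle M\theta,\theta\rangle dt.$$
The initial state $Y^v(s)$ is deterministic.

Let $\sigma\ne\emptyset$. Restricting $u$ to the tuples that properly extend $\sigma$ defines, for almost every $\sigma$, a control $u^\sigma\in\mathcal U^{s_\sigma}$. By (3.2), its state is the restriction of the state of $u$, and its initial state is $Z(\sigma)$.

**Lemma 3.1.** *There is $\kappa_0=\kappa_0(K,T)$ such that, for $1\le N\le\infty$, $0\le s<T$ and $v\in\mathcal U^s_{N-1}$,*
$$J^s(v)+\kappa_0|Y^v(s)|^2\ge\alpha_N\|v\|^2.$$

*Proof.* For $s>0$, set $u=s^{-1/2}W(s)\,v\,1_{[s,T]}$. Then $u\in\mathcal U_N$ and $\|u\|=\|v\|$. On $[s,T]$ its state is $s^{-1/2}W(s)$ times the state of $v$. This has mean zero, so the cost on $[s,T]$ is $J^s(v)$. By (2.3), the remaining cost is at most $\kappa_0|Y^v(s)|^2$.

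For $s=0$, first take $v\in\mathcal U^r_{N-1}$ with $r>0$, extend it by zero, and let $s\downarrow0$ in the inequality just proved. Such controls are dense in $\mathcal U^0_{N-1}$. ∎

### 3.2. A chain of classical Riccati equations

Let $N\ge1$. For $0\le k\le N$, consider
$$\dot\Pi_k+\Pi_kA+A^\top\Pi_k+Q=(\Pi_k\mathcal B+S)\mathcal R_k^{-1}(\Pi_k\mathcal B+S)^\top,\qquad\Pi_k(T)=\lambda I,\tag{3.3}$$
where $\mathcal R_k=R+D^\top\Pi_{k-1}D$. For $k=N$ the coefficients are tilded. For $k=0$, replace $(\mathcal B,S,\mathcal R_0,w)$ by $(B,S_2,R_{22},u)$. Each equation has the form of the penalized mean equation in [6, Corollary 3.2].

**Proposition 3.2.** *We have $\alpha_N>0$ if and only if, for some $\lambda>0$, the chain (3.3) is solvable on $[0,T]$ with every $\mathcal R_k$ uniformly positive and $\widetilde G+\Pi_N(0)>0$.*

*Proof.* Put $\Theta_k=-\mathcal R_k^{-1}(\Pi_k\mathcal B+S)^\top$. If the component of order $i$ has the coefficients of the $k$th equation, Itô's formula gives
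$$\begin{aligned}\mathbb E\Big[\lambda|Y_i(T)|^2+\int\langle M\theta_i,\theta_i\rangle dt\Big]={}&\langle\Pi_k(0)Y_i(0),Y_i(0)\rangle+\|\mathcal R_k^{1/2}(w_i-\Theta_kY_i)\|^2\\&+\mathbb E\int\big(\langle\Pi_kZ_{i-1},Z_{i-1}\rangle-\langle\Pi_{k-1}Z_i,Z_i\rangle\big)dt.\end{aligned}\tag{3.4}$$
For $k=0$ this is used only when $Z_i=0$.

Suppose the chain has the stated properties, and let $u\in\mathcal U_N$. Sum (3.4) with $k=N-i$. The last line telescopes, so $J(u)$ controls $|Y(0)|^2$ and each $\|w_i-\Theta_{N-i}Y_i\|^2$. By (3.1) and Gronwall's inequality, these control $\|u\|^2$.

Conversely, let $\alpha_N>0$, and take $\lambda$ from Lemma 2.4. Suppose $k<N$ and the equations before the $k$th have been solved. Take a deterministic $\bar w$ vanishing on some $[0,s]$, $s>0$, with zero $Z$-part if $k=0$. Set
$$Y(0)=0,\qquad w_0=0,\qquad w_1=s^{-1/2}W(s)\bar w,\qquad w_{1+i}=\Theta_{k-i}Y_{1+i}\quad(1\le i\le k),$$
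with all other components zero. By (3.4), the penalized cost equals the cost of $\bar w$ in the deterministic problem belonging to the $k$th equation. By Lemma 2.4 and density, that problem is uniformly convex. Lemma 2.3 with $\mathcal D=0$ gives $\Pi_k$ and the positivity of $\mathcal R_k$.

For $k=N$, argue in the same way with $w_0=\bar w$ and arbitrary $Y(0)$. This also gives $\widetilde G+\Pi_N(0)\ge c'I$. ∎

## 4. Sufficiency of finite-order tests

We now prove Theorem 2.1. Since $\alpha_N-\alpha\le\kappa$, bounded values of $N$ need no argument.

### 4.1. The dimension-free bound

Fix $h\in(0,T]$. Call a gap $s_i-s_{i-1}$ of a tuple *short* if it is at most $h$, where $s_0=0$. Let $j(\sigma)$ be the number of short gaps of $\sigma$. We localize in $j$ instead of the chaos order, because different values of $j$ interact weakly when $h$ is small.

**Lemma 4.1.** *There is $c_0=c_0(K,T)\in(0,1]$ such that, with $\rho=\max\{4,c_0/h\}$, every control of finite order satisfies*
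$$|Y(0)|^2+\int_{\mathbb T}\rho^{\pm j}|\theta|^2\le\kappa\int_{\mathbb T}\rho^{\pm j}|u|^2.$$

*Proof.* Let $\omega=\rho^{\pm j}$ and $y(\sigma)=\sup_t|Y(\sigma,t)|$. The ratio $\omega(\sigma,t)/\omega(\sigma)$ and its inverse are at most $4+(c_0/h)1_{\{t-s_\sigma\le h\}}$. By (3.2), $y(\sigma)\le\kappa\int_{s_\sigma}^T|w(\sigma,t)|dt$. Hence, for $\gamma>0$, the Cauchy–Schwarz inequality gives
$$\omega(\sigma)e^{\gamma s_\sigma}y(\sigma)^2\le\kappa\Big(\frac4\gamma+c_0\Big)\int_{s_\sigma}^T\omega(\sigma,t)e^{\gamma t}|w(\sigma,t)|^2dt.$$
Choose $\gamma$ and $c_0$ to make the factor before the integral at most $\frac12$. Integrate over $\sigma$, giving $\emptyset$ mass one. Since $y(\sigma)\ge|Z(\sigma)|$, the $Z$-term on the right can be absorbed. Thus $\int\omega y^2\le\kappa\int\omega|u|^2$. Finally, $|Y(0)|\le y(\emptyset)$ and $\int_{\mathbb T}\omega|Y|^2\le(4T+1)\int\omega y^2$. ∎

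**Lemma 4.2.** *Let $L\ge1$ and $a$ be integers, and let $h\in\{T/L,T\}$. If $u$ is supported in $\{a<j\le a+L\}$, then*
$$J(u)\ge(\alpha_{3L}-\kappa4^{-L})\|u\|^2.$$

*Proof.* A tuple has at most $L$ gaps that are not short, so $u$ has finite order. If $a\le L$, then $u\in\mathcal U_{3L}$ and the claim is clear.

Otherwise put $b=a-L$. Let $\mathbb S$ be the set of tuples with $j=b$ whose last gap is short. Each tuple with $j>b$ properly extends exactly one member of $\mathbb S$, and no member of $\mathbb S$ extends another. Lemma 4.1 with the minus sign gives
$$|Y(0)|^2+\int_{\{j\le b\}}|\theta|^2\le\kappa4^{-L}\|u\|^2.\tag{4.1}$$
Therefore
$$J(u)\ge\int_{\mathbb S}J^{s_\sigma}(u^\sigma)\,d\sigma-\kappa4^{-L}\|u\|^2.$$
A tuple in the support of $u^\sigma$ has at most $2L$ short gaps and $L$ others, so $u^\sigma\in\mathcal U^{s_\sigma}_{3L-1}$. Apply Lemma 3.1, and bound $\int_{\mathbb S}|Z|^2$ by (4.1). Since $\int_{\mathbb S}\|u^\sigma\|^2d\sigma=\|u\|^2$, the claim follows. ∎

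*Proof of the bound $\kappa N^{-5/2}$.* Take $h=T/L$ and $u$ of finite order. Put $u^{(i)}=1_{\{j=i\}}u$. Applying Lemma 4.1 with opposite signs to the two arguments gives
$$|J(u^{(i)},u^{(i')})|\le\kappa\rho^{-|i-i'|/2}\|u^{(i)}\|\,\|u^{(i')}\|.$$
Let $\chi(i)$ be proportional to $\sin\frac{\pi i}{L+1}$ for $1\le i\le L$, and zero elsewhere, with $\sum\chi^2=1$. Then $\sum_i(\chi(i+d)-\chi(i))^2\le\pi^2d^2/L^2$. Expanding the forms gives the IMS localization identity (compare [11])
$$J(u)-\sum_aJ(\chi(j-a)u)=\frac12\sum_{a,i,i'}\big(\chi(i-a)-\chi(i'-a)\big)^2J(u^{(i)},u^{(i')}).$$
Since $\rho=\max\{4,c_0L/T\}$, the right side has modulus at most
$$\kappa L^{-2}\sum_{d\ge1}d^2\rho^{-d/2}\|u\|^2\le\kappa L^{-5/2}\|u\|^2.$$
Lemma 4.2 applies to each $\chi(j-a)u$, and their squared norms sum to $\|u\|^2$. By density, $\alpha\ge\alpha_{3L}-\kappa L^{-5/2}$. Take $L=\lfloor N/3\rfloor$. ∎

### 4.2. Reduction and feedback representation

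The constructions of this subsection follow [4, 5]. We give them in the form needed for uniform estimates.

Let $\dot\Phi+\Phi A+A^\top\Phi=Q$. Choose $\Phi(0)$ to be a multiple of $I$, depending only on $K,T$, so large that $\Phi\ge(\kappa_0+K+2)I$ on $[0,T]$. For $0<\varepsilon\le1$, define
$$J_\varepsilon(u)=J(u)+(\varepsilon-\alpha)\|u\|^2,\qquad J^s_\varepsilon(v)=J^s(v)+(\varepsilon-\alpha)\|v\|^2+\langle\Phi(s)Y^v(s),Y^v(s)\rangle.$$
Lemma 3.1 gives
$$J^s_\varepsilon(v)\ge|Y^v(s)|^2+\varepsilon\|v\|^2\ \text{ on }\mathcal U^s,\qquad J^s_\varepsilon(v)\ge(\alpha_N-\alpha)\|v\|^2\ \text{ on }\mathcal U^s_{N-1}.\tag{4.2}$$
By Itô's formula,
$$J^s_\varepsilon(v)=\mathbb E\int_s^T\big(2\langle Y,\bar Sw\rangle+\langle\bar Rw,w\rangle\big)dt,\qquad\bar S=S-\Phi\mathcal B,\quad\bar R=R+\operatorname{diag}\big(-\Phi,(\varepsilon-\alpha)I\big).$$
These coefficients have norm at most $\kappa$, and $\bar R_{11}\le-2I$.

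Apply Lemmas 2.4 and 2.3 to this cost, with $\mathcal D=D$. For large $\lambda$ we obtain Riccati solutions $\Pi^\lambda\ge c'I$. They increase with $\lambda$, because they represent the optimal costs. Hence $(\Pi^\lambda)^{-1}$ and $(\bar R+D^\top\Pi^\lambda D)^{-1}$ decrease to bounded symmetric limits $\Upsilon\ge0$ and $\mathcal G\ge0$. Put $F=\mathcal B+\Upsilon\bar S$ and $\Lambda=\operatorname{diag}(\Upsilon,I)$. Dominated convergence gives
$$\dot\Upsilon=A\Upsilon+\Upsilon A^\top-F\mathcal GF^\top,\qquad\Upsilon(T)=0,\qquad(D^\top D+\Lambda\bar R)\mathcal G=\Lambda.\tag{4.3}$$

Given $s$, $x\in\mathbb R^n$ and $f\in\mathcal U^s$, solve the linear BSDE
$$d\eta=\big[A\eta+F(D^\top\beta-\mathcal Gr)\big]dt+\beta\,dW,\qquad\eta(T)=0,\qquad r=\bar S^\top\eta+\bar RD^\top\beta-(0,f).\tag{4.4}$$
Then define $X,Y,p$ and $w=(Z,u)$ by the linear system
$$\begin{gathered}dX=-(A^\top X+\bar Sw)dt-Dp\,dW,\qquad X(s)=x,\\ Y=\Upsilon X+\eta,\qquad w=D^\top\beta-\mathcal G(F^\top X+r),\qquad p=\mathcal B^\top X+\bar S^\top Y+\bar Rw.\end{gathered}\tag{4.5}$$

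**Lemma 4.3.** *The pair $(Y,Z)$ is the state of $u$, and the last $m$ entries of $p$ equal $f$. Moreover,*
$$J^s_\varepsilon(u,u')=\langle x,Y^{u'}(s)\rangle+\langle f,u'\rangle\qquad(u'\in\mathcal U^s).\tag{4.6}$$
*If $x=0$, then*
$$\mathbb E\int_s^T\big(\langle\mathcal Gr,r\rangle+|\beta|^2\big)dt\le\varepsilon^{-1}\|f\|^2+\kappa\|\eta\|^2.\tag{4.7}$$

*Proof.* We have $p-(0,f)=(I-\bar R\mathcal G)(F^\top X+r)$. By (4.3), $\Lambda(p-(0,f))=D^\top(\beta-Z)$. This proves the claim about $p$. It also shows that $Z=\beta-\Upsilon Dp$, which is the diffusion coefficient of $Y$. The drift of $Y$ is $AY-\Upsilon\bar Sw+Fw=AY+\mathcal Bw$.

Itô's formula for $\langle X,Y^{u'}\rangle$ gives (4.6). When $x=0$, Itô's formula for $\langle X,\eta\rangle$ gives
$$\langle f,u\rangle=\mathbb E\int_s^T\big(\langle\mathcal Gr,r\rangle-2\langle\eta,\bar S_1\beta\rangle-\langle\bar R_{11}\beta,\beta\rangle\big)dt.$$
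By (4.2) and (4.6), the left side is at most $\|f\|^2/\varepsilon$. Now use $\bar R_{11}\le-2I$ and Young's inequality. ∎

When $f=0$, denote the resulting control by $v^{s,x}$. In this case
$$w=\Theta X,\qquad Z=\Upsilon\Gamma X,\qquad dX=\mathcal AX\,dt+\Gamma X\,dW,\tag{4.8}$$
where $\Theta=-\mathcal GF^\top$, $\mathcal A=-A^\top-\bar S\Theta$ and $\Gamma=-D(F^\top+\bar R\Theta)$.

Define the symmetric matrix $H(s)$ by $\langle H(s)x,x\rangle=\|v^{s,x}\|^2$. Relations (4.2) and (4.6) give $\Upsilon^2+\varepsilon H\le\Upsilon$. Together with the trace of (4.3), this yields
$$0\le\Upsilon\le I,\qquad0\le H\le\varepsilon^{-1}I,\qquad\int_0^T\operatorname{tr}(F\mathcal GF^\top)\,dt\le\kappa n.\tag{4.9}$$
Finally, regard the first line of (4.5) as an equation for $X$ driven by $(Y,w)$. Its coefficients are bounded by $\kappa$, so (2.3) gives
$$\sup_t\mathbb E|X(t)|^2+\|\Gamma X\|^2+\|w\|^2\le\kappa\big(|x|^2+\|v^{s,x}\|^2\big).\tag{4.10}$$

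### 4.3. Fixed state dimension

The key point is that the chaos expansion of $v^{s,x}$ decays on the scale $n\varepsilon^{-1/4}$.

**Lemma 4.4.** *There is an integer $L(\varepsilon)\le\kappa n\varepsilon^{-1/4}$ such that, for all $s,x,k$,*
$$\|v^{s,x}_{\ge k}\|^2\le e^{1-k/L(\varepsilon)}\big(|x|^2+\|v^{s,x}\|^2\big).$$

*Proof.* Write $v=v^{s,x}$, let $X$ be as in (4.8), and normalize $|x|^2+\|v\|^2=1$. The flow property gives
$$\mathbb E\langle H(t)X(t),X(t)\rangle=\mathbb E\int_t^T|v|^2\le1.\tag{4.11}$$

*Step 1: a process with controlled drift.* Let $\Theta_u$ consist of the last $m$ rows of $\Theta$. Then
$$-\dot H=\mathcal A^\top H+H\mathcal A+\Gamma^\top H\Gamma+\Theta_u^\top\Theta_u,\qquad H(T)=0.$$
So $\eta=HX$ has diffusion coefficient $\beta=H\Gamma X$ and drift $-\mathcal A^\top\eta-\Gamma^\top\beta-\Theta^\top(0,v)$. Substituting the formulas for $\mathcal A,\Gamma,\Theta$ shows that $(\eta,\beta)$ solves (4.4) with $f=v$.

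By (4.9) and (4.11), $\mathbb E|\eta(t)|^2\le1/\varepsilon$. Equation (4.4) does not involve the initial value in (4.5), so (4.7) applies, and its left side is at most $\kappa/\varepsilon$. Also,
$$|F\mathcal Gr|^2\le\operatorname{tr}(F\mathcal GF^\top)\,\langle\mathcal Gr,r\rangle.$$
Put $\psi=X+\sqrt\varepsilon\,\eta=(I+\sqrt\varepsilon H)X$, and write $d\psi=b\,dt+\xi\,dW$. The preceding bounds, (4.9), (4.10) and the Cauchy–Schwarz inequality in time give
$$\xi=(I+\sqrt\varepsilon H)\Gamma X,\qquad\sup_t\mathbb E|\psi|^2\le\kappa,\qquad\int_s^T(\mathbb E|b|^2)^{1/2}dt\le\kappa\sqrt n.$$

*Step 2: a determinant estimate.* Let $P=\sqrt\varepsilon I+\mathbb E\psi\psi^\top$. Then $\sqrt\varepsilon I\le P\le\kappa I$ and $\mathbb E|P^{-1}\psi|^2\le\operatorname{tr}P^{-1}\le n\varepsilon^{-1/2}$. Integrating
$$\frac d{dt}\log\det P=2\mathbb E\langle P^{-1}\psi,b\rangle+\mathbb E\langle P^{-1}\xi,\xi\rangle$$
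therefore gives
$$\mathbb E\int_s^T\langle P^{-1}\xi,\xi\rangle dt\le n\log(\kappa\varepsilon^{-1/2})+\kappa n\varepsilon^{-1/4}\le\kappa n\varepsilon^{-1/4}.$$
Put $H'=H(I+\sqrt\varepsilon H)^{-2}$. We have $\sqrt\varepsilon H'\le I$, and $\mathbb E\langle H'\psi,\psi\rangle\le1$ by (4.11). Thus $H'^{1/2}PH'^{1/2}\le2I$, which is equivalent to $H'\le2P^{-1}$. Since $\langle H'\xi,\xi\rangle=\langle H\Gamma X,\Gamma X\rangle$, we obtain from this and (4.10)
$$1+\mathbb E\int_s^T\langle(I+H)\Gamma X,\Gamma X\rangle dt\le L:=\lceil\kappa n\varepsilon^{-1/4}\rceil.\tag{4.12}$$

*Step 3: iteration.* For a nonempty tuple in $(s,T)$, let $x_\sigma=(\Gamma X)(\sigma)$. The kernel form of (4.8) shows that $v^\sigma=v^{s_\sigma,x_\sigma}$. Set $\varphi_0=1$ and
$$\varphi_k=\int_{|\sigma|=k}\langle(I+H(s_\sigma))x_\sigma,x_\sigma\rangle\,d\sigma,\qquad\Sigma_i=\sum_{k\ge i}\varphi_k.$$
Then $\|v_{\ge k}\|^2\le\varphi_k$. Inequality (4.12) says that $\Sigma_0\le L\varphi_0$. Applied to each $v^\sigma$ with $|\sigma|=i$, it gives $\Sigma_i\le L\varphi_i$. Hence $\Sigma_{i+1}\le(1-1/L)\Sigma_i$ and $\Sigma_i\le Le^{-i/L}$.

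For $k\ge L$, monotonicity of the tails gives $L\|v_{\ge k}\|^2\le\Sigma_{k-L}\le Le^{1-k/L}$. For $k<L$ the claim is trivial. ∎

Define $\mathcal T_\varepsilon$ on $\mathcal U$ by $J_\varepsilon(\mathcal T_\varepsilon f,\cdot)=\varepsilon\langle f,\cdot\rangle$. It is self-adjoint, and its norm is exactly 1 by the definition of $\alpha$. Let $\mathsf P_{\mathcal I}$ be the projection on a set $\mathcal I$ of chaos orders. The next estimate is of Combes–Thomas type [12].

**Lemma 4.5.** *If two intervals $\mathcal I,\mathcal I'$ of orders are at distance $d$, then*
$$\|\mathsf P_{\mathcal I'}\mathcal T_\varepsilon\mathsf P_{\mathcal I}\|\le\kappa e^{-d/(2L(\varepsilon))}.$$

*Proof.* Let $k\ge1$, $f_{\ge k}=0$ and $u=\mathcal T_\varepsilon f$. Take $u'$ with $u'_{<k}=0$ and state $(Y',Z')$. Then
$$0=J_\varepsilon(u,u')=\int_{|\sigma|=k}J^{s_\sigma}_\varepsilon(u^\sigma,u'^\sigma)\,d\sigma+\ell.$$
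Here $\ell$ consists of the terms of order below $k$, minus $\mathbb E\int\langle\Phi Z_{k-1},Z'_{k-1}\rangle dt$.

By (3.1), the pair $(Y'_{<k},Z'_{<k-1})$ solves the state equation with zero control and additional drift $CZ'_{k-1}$ (with $\widetilde C$ if $k=1$). By (2.3), $\ell$ is therefore a linear functional of $Z'_{k-1}$ of norm at most $\kappa\|u\|$. Write
$$\ell=-\int_{|\sigma|=k}\langle x_\sigma,Z'(\sigma)\rangle\,d\sigma,\qquad\int|x_\sigma|^2d\sigma\le\kappa\|u\|^2.$$
Choose $u'^\sigma=u^\sigma-v^{s_\sigma,x_\sigma}$. Then (4.6) and (4.2) force $u'=0$. Lemma 4.4 now gives $\|u_{\ge k+i}\|^2\le\kappa e^{-i/L(\varepsilon)}\|f\|^2$. This proves the claim when $\mathcal I'$ lies above $\mathcal I$. The opposite case follows by taking adjoints, and the case $d=0$ is trivial. ∎

*Proof of the bound $\kappa n^4N^{-4}$.* Truncating a near-minimizer directly would lose a logarithm, so we remove its tails in stages. Fix an integer $q\ge1$. For $0\le i\le q$, put $\varepsilon_i=2^{i-q}$, $L_i=L(\varepsilon_i)$ and $\mathcal T_i=\mathcal T_{\varepsilon_i}$.

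Divide the orders into consecutive blocks of length $L_0$. Let $\mu$ be the supremum of $\|\mathcal T_0\mathsf P_{\mathcal I}\|$ over these blocks. By Lemma 4.5, the $(a,b)$ block of $\mathcal T_0$ has norm at most $\min\{\mu,\kappa e^{-|a-b|/2}\}$. Schur's test gives $1\le\kappa\sqrt\mu$. Hence some unit vector $f^0$, supported in one block $\mathcal I_0$, satisfies $\|\mathcal T_0f^0\|\ge c_1$, where $c_1=c_1(K,T)>0$.

Obtain $\mathcal I_{i+1}$ from $\mathcal I_i$ by adding $\kappa_1(i+1)L_i$ orders on each side, ignoring negative orders. Define
$$u^i=\mathcal T_if^i,\qquad g^i=u^i-\mathsf P_{\mathcal I_{i+1}}u^i,\qquad f^{i+1}=\tfrac12\big(f^i+\mathsf P_{\mathcal I_{i+1}}u^i\big).$$
By induction, $f^i$ is supported in $\mathcal I_i$ and $\|f^i\|\le1$. For a large integer $\kappa_1=\kappa_1(K,T)$, Lemma 4.5 gives $\|g^i\|\le c_14^{-i-1}$. For $i<q$ we have $J_{\varepsilon_{i+1}}(u^i,\cdot)=\varepsilon_i\langle f^i+u^i,\cdot\rangle$, and so
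$$u^i-u^{i+1}=\tfrac12\mathcal T_{i+1}g^i.$$

The seminorm $|u|_*=(J(u)-\alpha\|u\|^2)^{1/2}$ satisfies $|\mathcal T_\varepsilon g|_*\le\sqrt\varepsilon\|g\|$. Thus $\hat u=u^q-g^q$ obeys
$$\|\hat u\|\ge\tfrac23c_1,\qquad|\hat u|_*\le\sqrt{\varepsilon_0}+\sum_{i<q}\sqrt{\varepsilon_{i+1}}\,\|g^i\|+\kappa\|g^q\|\le\kappa2^{-q/2}.$$
Because $\sum(i+1)2^{-i/4}<\infty$, the control $\hat u$ is supported in $L'=\lceil\kappa n2^{q/4}\rceil$ consecutive orders. Apply Lemma 4.2 with $h=T$, for which $j$ is the chaos order plus one. We get
$$\alpha_{3L'}-\alpha\le\kappa2^{-q}+\kappa4^{-L'}\le\kappa2^{-q}.$$
Take the largest $q$ with $3L'\le N$. If there is none, then $N\le\kappa n$ and the bound is trivial. ∎

### 4.4. Scalar state

*Proof of the last assertion of Theorem 2.1.* Here $n=1$ and $\bar R_{22}\ge K^{-1}I$. In (4.8) the last $m$ entries of $p$ vanish, and $Z=\Upsilon\Gamma X$. Solving for $u$ gives $|\Theta|+|\mathcal A|\le\kappa(1+|\Gamma|)$.

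Put $\nu=\int_0^T\Gamma^2dt$. For $s=0$ and $x=1$, estimates (4.9) and (4.10) give
$$\exp(\nu-\kappa-\kappa\sqrt\nu)\le\exp\int_0^T(2\mathcal A+\Gamma^2)dt=\mathbb EX(T)^2\le\kappa/\varepsilon.$$
Choose $\varepsilon=\exp(-N/e+\kappa_2\sqrt N)$ with $\kappa_2=\kappa_2(K,T)$ large. For large $N$, we then have $\varepsilon\le1$ and $\nu\le N/e$.

Each $v^{s,x}(t)$ is a deterministic vector times the stochastic exponential of $\int_s^t\Gamma\,dW$. Its squared chaos norms are therefore proportional to Poisson probabilities with mean at most $\nu$. The exponential Markov inequality gives
$$\|v^{s,x}_{\ge i}\|^2\le\pi_i\|v^{s,x}\|^2,\qquad\pi_i=\min\{1,e^{(e-1)N/e-i}\}.\tag{4.13}$$
Note that $\pi_{N-1}\le e^{1-N/e}$ and $\sum_{i\ge0}\sqrt{\pi_i}\le N+3$.

Let $\mathcal E_k=\{u:u_{<k}=0,\ Z_{<k}=0\}$. On this space $Y_{<k}=0$ as well. These closed subspaces decrease from $\mathcal U$ to $\{0\}$. Let $\mathcal D_k$ be the $J_\varepsilon$-orthogonal complement of $\mathcal E_{k+1}$ in $\mathcal E_k$. Every control decomposes as
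$$u=\sum_kg^k,\qquad g^k\in\mathcal D_k,\qquad J_\varepsilon(u)=\sum_kJ_\varepsilon(g^k).$$

Let $g\in\mathcal D_k$ have state $(Y,Z)$. We claim that $g^\sigma$ is a multiple of $v^{s_\sigma,1}$ for almost every $\sigma$ of length $k+1$. Put $x_\sigma=Z(\sigma)/\Upsilon(s_\sigma)$. If $\Upsilon(s_\sigma)=0$, then $v^{s_\sigma,1}=0$, so $Z(\sigma)=0$ by (4.6), and we put $x_\sigma=0$.

By (4.6), $u'^\sigma=g^\sigma-v^{s_\sigma,x_\sigma}$ is the $J^{s_\sigma}_\varepsilon$-orthogonal projection of $g^\sigma$ on the controls with zero initial state. These projections define an element $u'\in\mathcal E_{k+1}$. Then
$$0=J_\varepsilon(g,u')=\int_{|\sigma|=k+1} J^{s_\sigma}_\varepsilon(u'^\sigma)\,d\sigma,$$
which proves the claim.

By (4.13), $\|g_{\ge k+1+i}\|^2\le\pi_i\|g\|^2$. Young's convolution inequality in the chaos order yields
$$\|u\|^2\le(N+4)^2\sum_k\|g^k\|^2.\tag{4.14}$$
For $k\ge1$, apply the second inequality in (4.2) to $(g^\sigma)_{<N}$ with $|\sigma|=k$. Since the forms $J^s_\varepsilon$ are nonnegative and bounded,
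$$(\alpha_N-\alpha)\|g_{<k+N}\|^2\le2J_\varepsilon(g)+\kappa\|g_{\ge k+N}\|^2.$$
For $k=0$, the same inequality follows from the definition of $\alpha_N$. Hence
$$2J_\varepsilon(g)\ge(\alpha_N-\alpha-\kappa e^{-N/e})\|g\|^2\qquad(g\in\mathcal D_k).$$
If the factor on the right is not positive, we are done. Otherwise sum over $k$ and use (4.14). Since $\inf J_\varepsilon(u)/\|u\|^2=\varepsilon$, we obtain
$$\alpha_N-\alpha\le\kappa e^{-N/e}+2(N+4)^2\varepsilon\le\exp(-N/e+\kappa\sqrt N).\qquad∎$$

## 5. Examples

We prove Theorem 2.2 by three examples that share one construction. On $[0,1]$, let $dY=CZ\,dt+Z\,dW$, where $Y(0)\in\mathbb R^n$ and $Z$ are free. Given a quadratic form $q(t,Y,Z)$, put
$$\mathcal Q=\langle G^\circ Y(0),Y(0)\rangle+\mathbb E\int_0^1q\,dt.$$
Build a backward problem on $[0,2]$ with $m=n$, $A=0$, no mean-field terms, and $\widetilde G=G^\circ-I$:

- On $[0,1]$, take $B=0$ and running cost $q-2\langle Y,CZ\rangle-|Z|^2+|u|^2$.
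- On $(1,2]$, take $B=I$, $C=0$ and running cost $|u|^2$.

Itô's formula gives
$$J(u)=\mathcal Q+\|u\|^2-\mathbb E|Y(1)|^2.$$
Since $Y(1)=-\mathbb E[\int_1^2u\,dt\mid\mathcal F_1]$, we have $\|u\|^2\ge\mathbb E|Y(1)|^2$. Every trajectory on $[0,1]$ is realized, with equality, by $u=-Y(1)1_{(1,2]}$. Consequently:

- $\alpha_N\ge0$ if $\mathcal Q\ge0$ whenever $Z$ has order at most $N-1$.
- $\alpha\le\mathcal Q/\mathbb E|Y(1)|^2$ for every nonzero trajectory.

In each example, the resulting coefficients have norm at most 2. All process norms below are taken on $[0,1]$.

**Example 5.1 (growing dimension).** Let $n=2N+3$, $h=1/n$, $\Delta_i=((i-1)h,ih]$ and $C=0$. With $d=2\sqrt h\cos\frac\pi{N+2}$, define
$$\mathcal Q=d\big(|Y(0)|^2+\|Z\|^2\big)-2\sum_{i=1}^{n-1}\mathbb E\int_{\Delta_{i+1}}Y^iZ^{i+1}dt,$$
where superscripts denote coordinates.

Suppose $Z$ has order at most $N-1$, and put $a_{i,k}=(\mathbb E|Y^i_k(1)|^2)^{1/2}$ for $0\le k\le N$. Since $Y$ is a martingale, $\|Z^i_k\|=a_{i,k+1}$ and $\mathbb E|Y^i_k(t)|^2\le a_{i,k}^2$. Thus
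$$\mathcal Q\ge d\sum a_{i,k}^2-2\sqrt h\sum a_{i,k}a_{i+1,k+1}.$$
Each diagonal $i-k=\text{const}$ is a path with at most $N+1$ vertices. Its adjacency matrix has norm at most $2\cos\frac\pi{N+2}$. Hence $\mathcal Q\ge0$.

Now put $\xi_i=h^{-1/2}(W(ih)-W((i-1)h))$ and $a_i=\sin\frac{\pi i}{n+1}$. Take $Y(0)=0$ and
$$Z^i=a_ih^{-1/2}\xi_1\cdots\xi_{i-1}1_{\Delta_i}.$$
After $\Delta_i$, we have $Y^i=a_i\xi_1\cdots\xi_i$. So $\mathbb E|Y(1)|^2=\sum a_i^2$ and $\mathcal Q=d\sum a_i^2-2\sqrt h\sum a_ia_{i+1}$. Therefore
$$\alpha\le-\frac2{\sqrt{2N+3}}\Big(\cos\frac\pi{2N+4}-\cos\frac\pi{N+2}\Big)\le-cN^{-5/2}.$$
This proves (a).

**Example 5.2 (dimension two).** Write $Y=(x,x')$ and $Z=(z,v)$, with
$$dx=v\,dt+z\,dW,\qquad dx'=v\,dW.$$
Let $h=1/(4N+12)$, $\phi=x+hv$ and $\psi=\sqrt{h/2}\,z-x$. Define
$$\mathcal Q=\mathcal Q_+-16h^4\|v\|^2,\qquad\mathcal Q_+=h\,x(0)^2+\|\phi\|^2+\|\psi\|^2.$$

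Suppose $Z$ has order at most $N-1$, and put $a_k=\|x_k\|$. For $k\ge1$, Itô's formula gives
$$0\le\tfrac h2\,\mathbb Ex_k(1)^2=-a_k^2+\langle x_k,\phi_k\rangle+\|x_{k-1}+\psi_{k-1}\|^2.$$
Hence $a_k\le a_{k-1}+\|\phi_k\|+\|\psi_{k-1}\|$. Similarly, $a_0\le\sqrt h\,|x(0)|+\|\phi_0\|$. Summing and applying the Cauchy–Schwarz inequality gives $a_k^2\le(2k+2)\mathcal Q_+$. Since $x$ has order at most $N$,
$$\|x\|^2\le(N+1)(N+2)\mathcal Q_+,\qquad h\|v\|\le\|x\|+\|\phi\|\le(N+3)\mathcal Q_+^{1/2}.$$
As $16h^4=h^2/(N+3)^2$, this proves $\mathcal Q\ge0$.

For an unrestricted trajectory, let
$$dg=-h^{-1}g\,dt+\sqrt{2/h}\,g\,dW,\qquad g(0)=1,$$
so that $\mathbb Eg(t)^2=1$. Take $x=tg$ and $x'(0)=0$. Then $v=(1-t/h)g$, $\psi=0$ and $\phi=hg$. Since $h\le1/12$,
$$\mathcal Q_+=h^2,\qquad\|v\|^2=1-\frac1h+\frac1{3h^2}\ge\frac1{4h^2},\qquad\mathbb E|Y(1)|^2=1+\|v\|^2\le\frac1{3h^2}.$$
Thus $\mathcal Q\le-3h^2$ and $\alpha\le-9h^4$. This proves (b).

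**Example 5.3 (dimension one).** For $r\ge0$, define
$$V_0(r)=r,\qquad V_k(r)=\int_0^r\frac{V_{k-1}(r')}{1+V_{k-1}(r')}\,dr'.$$
These functions increase in $r$ and decrease in $k$. For $\tau\ge1$, put $\gamma=V_N(\tau)/\tau\in(0,1]$. Take $C=0$ and
$$\mathcal Q=\|\tau^{-1/2}Z-Y\|^2-\gamma Y(0)^2.$$

Suppose $Z$ has order at most $N-1$, and put
$$U(t)=\tau^{-1}\sum_{k=0}^NV_{N-k}(\tau(1-t))\,\mathbb EY_k(t)^2.$$
Use $\frac d{dt}\mathbb EY_k^2=\mathbb EZ_{k-1}^2$, $Z_N=0$, and the inequality $(z-y)^2+Vz^2\ge\frac V{1+V}y^2$ for $V\ge0$. They give
$$\dot U+\mathbb E(\tau^{-1/2}Z-Y)^2\ge0.$$
Since $U(0)=\gamma Y(0)^2$ and $U(1)=0$, we get $\mathcal Q\ge0$.

On the other hand, $Y(t)=\exp(\sqrt\tau\,W(t)-\tau t/2)$ has $\mathcal Q=-\gamma$ and $\mathbb EY(1)^2=e^\tau$. Hence
$$\alpha\le-\tau^{-1}e^{-\tau}V_N(\tau).\tag{5.1}$$

It remains to choose $\tau$. Recursions of this type, and the constant $e$, are familiar from the heights of random increasing trees [13, 14]. The block argument below is modelled on those used for first-birth problems [15].

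Fix an integer $\ell\ge1$ and $\varepsilon\in(0,1]$. Put $\Delta=(1+\varepsilon)(\ell!)^{1/\ell}$ and $\mu=\varepsilon e^{-\Delta}$. If $V_k(r_0)\ge\mu$, induction on $i$ gives
$$V_{k+i}(r_0+r)\ge\frac\mu{i!}\Big(\frac r{1+\varepsilon}\Big)^i\qquad(0\le r\le\Delta).$$
Indeed, the right side never exceeds $\varepsilon$, while $V/(1+V)$ is increasing and is at least $V/(1+\varepsilon)$ on $[0,\varepsilon]$. In particular, $V_{k+\ell}(r_0+\Delta)\ge\mu$.

Starting from $V_0(1)\ge\mu$, we obtain $V_N(\tau)\ge\mu$ for $\tau=1+\lceil N/\ell\rceil\Delta$. By (5.1), these problems satisfy
$$\liminf_{N\to\infty}\frac{\log|\alpha|}N\ge-(1+\varepsilon)\frac{(\ell!)^{1/\ell}}\ell.$$
The right side tends to $-1/e$ as $\ell\to\infty$ and $\varepsilon\to0$. Letting $\ell$ and $\varepsilon$ vary slowly with $N$ proves (c), and completes the proof of Theorem 2.2. ∎

## 6. Conclusion

For bounded deterministic coefficients, the uniform convexity assumption of [6] can be certified by finitely many classical Riccati equations, at the price of a margin. The optimal margin has order $N^{-5/2}$ over all dimensions and $N^{-4}$ in each fixed dimension $n\ge2$. For a scalar state with uniformly positive control weight, it is $e^{-N/e+o(N)}$. The upper bounds allow mean-field terms and the examples use none, so these terms do not change the worst-case rates.

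Two questions remain. We have not determined the sharp joint dependence on $n$ and $N$ between the two polynomial regimes. Also, our examples have piecewise constant coefficients, and the rates may be better for time-invariant problems.

## References

[1] A. E. B. Lim, X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations, SIAM J. Control Optim. 40 (2001).

[2] X. Li, J. Sun, J. Xiong, Linear quadratic optimal control problems for mean-field backward stochastic differential equations, Appl. Math. Optim. 80 (2019).

[3] J. Sun, X. Li, J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, SIAM J. Control Optim. 54 (2016); arXiv:1508.02163.

[4] J. Sun, Z. Wu, J. Xiong, Indefinite backward stochastic linear-quadratic optimal control problems, arXiv:2104.04747.

[5] J. Sun, J. Wen, J. Xiong, General indefinite backward stochastic linear-quadratic optimal control problems, arXiv:2202.13667.

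[6] W. Wang, H. Zhang, Indefinite linear quadratic control of mean-field backward stochastic differential equation, arXiv:2412.20650.

[7] P. Briand, C. Labart, Simulation of BSDEs by Wiener chaos expansion, Ann. Appl. Probab. 24 (2014).

[8] R. Ou, J. Schießl, M. H. Baumann, L. Grüne, T. Faulwasser, A polynomial chaos approach to stochastic LQ optimal control: error bounds and infinite-horizon results, arXiv:2311.17596.

[9] A. Aqsha, P. Bank, L. Sánchez-Betancourt, Solving linear-quadratic stochastic control problems with signatures, arXiv:2602.23473.

[10] T.-M. Huang, Y.-C. Kuo, R.-C. Li, W.-W. Lin, On novel fixed-point-type iterations with structure-preserving doubling algorithms for stochastic continuous-time algebraic Riccati equations, arXiv:2312.00328.

[11] B. Simon, Semiclassical analysis of low lying eigenvalues I, Ann. Inst. H. Poincaré Sect. A 38 (1983).

[12] J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys. 34 (1973).

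[13] B. Pittel, Note on the heights of random recursive trees and random m-ary search trees, Random Structures Algorithms 5 (1994).

[14] M. Drmota, The height of increasing trees, Ann. Comb. 12 (2009).

[15] J. F. C. Kingman, The first birth problem for an age-dependent branching process, Ann. Probab. 3 (1975).
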